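\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\poly}{poly}

\title{Lower Bounds for Reliably Coding Sets\\ with Asymmetric Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An encoder must send a set $S\subseteq[N]$ to a decoder that alone knows a prior $\mu$ on the items. Andoni, Ghaderi, Hsu, Rubenstein and Weinstein showed that any fixed set of Huffman length at most $m^*$ can be sent in $O(m^*\lg\lg N)$ bits and decoded efficiently with good probability. They asked whether the overhead can be made additive in $\lg(1/\delta)$, where $\delta$ is the error probability, and whether a single draw of the code can serve \emph{all} such sets.

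We first show that the for-all guarantee requires $(2-o(1))m^*$ bits when $\omega(1)\le m^*\le N^{o(1)}$, for arbitrary encoders and decoders. Random linear codes are therefore optimal in this range.

Our main result is that the $\lg\lg N$ factor is necessary for \emph{scanning} decoders. These have unlimited computation, but access $\mu$ only through $Q$ exhaustive searches, each over sets of Huffman length at most $\beta m^*$, for a constant $\beta<1$. For $Q\ge m^*\ge\lg N$, a for-all scheme with such a decoder needs $\Omega(m^*\ln(\lg N/\lg Q))-O(m^*)$ bits, even with a non-linear encoder. A similar bound holds for a fixed set when $\delta$ is small, which rules out additive overhead for these decoders. For $m^*\gg\lg N$, $(m^*)^2\le Q\le N$ and $\delta\ge2^{-o(m^*)}$, both bounds are tight, including the leading constant as $\beta\to0$. For $Q=\poly(m^*)$ we also match the for-all bound, up to a constant factor, by a linear scheme that decodes in $\poly(m^*)$ time after preprocessing.
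\end{abstract}

\section{Introduction}

We study the price of reliability when a set is coded with asymmetric information. An encoder holds a subset $S$ of $[N]=\{1,\dots,N\}$ and sends one message of $m$ bits. The decoder has a distribution $\mu$ on $[N]$ that the encoder never sees. Had both known $\mu$, a Huffman code would spend about $\sum_{i\in S}\lg(1/\mu(i))$ bits. The task is to handle the sets for which this sum is within a budget $m^*$, while keeping the \emph{competitive ratio} $m/m^*$ small.

The problem was introduced by Andoni, Ghaderi, Hsu, Rubenstein and Weinstein~\cite{AGHRW}. They showed that a random linear code recovers a fixed set with probability $1-\delta$ from $m^*+\lg(1/\delta)+O(1)$ bits, and all sets simultaneously from $2m^*+\lg(1/\delta)+O(1)$ bits. Its decoder searches through about $2^{m^*}$ sets. Their efficient \emph{multi-level} scheme instead sorts the items into $O(\lg\lg N)$ classes by probability and recovers one class after another. Since the encoder cannot tell which class uses up the budget, it pays about $m^*$ bits for each.

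This loss looks like an artifact of one construction. We show that it is not, once the code has to be reliable. If the code must work for all sets, or for each set with small enough error, then the loss is incurred by every decoder that finds the set piece by piece in a moderate number of searches, whatever the encoder does.

\subsection{Relation to Prior Literature}

Lower bounds for asymmetric transmission go back to Adler and Maggs~\cite{AM98} and Adler et al.~\cite{ADHP06}, and concern the bits and rounds used by interactive protocols. For sets, the lower bound of~\cite{AGHRW} says that a scheme with \emph{zero} error gains essentially nothing from the prior. We know of no earlier superconstant lower bound on the competitive ratio that applies to a for-all guarantee with constant error.

On the algorithmic side, Bauwens and Zimand~\cite{BZ19} give near-optimal universal compression with a polynomial-time encoder, but without an efficient decoder. Cheng and Li~\cite{CL21} study document exchange in which the decoder knows several regions and a bound on the number of errors in each. Their efficient protocols are within a factor $O((\lg\lg N)^2)$ of optimal, and their encoder knows the region sizes and error bounds. Without a prior, Liu, Xu, Yang and Zhou~\cite{LXYZ26} recently gave a quickly decodable linear sketch of $d$-element sets with redundancy $O(d)+\lg(1/\delta)\lg^{O(1)}N$. Their guarantee is for each fixed input. The range between ``for each'' and ``for all'' has also been studied in real-valued sparse recovery~\cite{GNPRS13}.

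\subsection{Formal Problem Setup}

Throughout, $N\ge4$ and $m^*\ge2$ are integers, $\lg$ is the base-2 logarithm, and $\ln^+u=\max\{0,\ln u\}$. Given a prior $\mu$, the \emph{cost} of an item is $w(i)=\lg(1/\mu(i))\in[0,\infty]$, and $w(A)=\sum_{i\in A}w(i)$. A set $S$ is \emph{admissible} if $w(S)\le m^*$.

\begin{definition}
A scheme consists of a shared random string $R$, an encoder $\Enc_R:2^{[N]}\to\{0,1\}^m$, and a decoder $\Dec_{R,\mu}$. Both are deterministic given $R$, and neither $R$ nor the encoder depends on $\mu$. The scheme is
\begin{itemize}
\item \emph{for-each with error $\delta$} if $\Pr_R[\Dec_{R,\mu}(\Enc_R(S))=S]\ge1-\delta$ for every $\mu$ and every admissible $S$;
\item \emph{for-all with error $\delta$} if $\Pr_R[\Dec_{R,\mu}(\Enc_R(S))=S\text{ for all admissible }S]\ge1-\delta$ for every $\mu$.
\end{itemize}
\end{definition}

The first notion is the Huffman-asymmetric coding of~\cite{AGHRW}. The second is proposed in their last open question.

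If $\mathsf{P}=\mathsf{NP}$, random linear codes can be decoded in polynomial time. An unconditional superconstant lower bound therefore calls for a concrete model of decoding. Ours restricts only how the decoder consults the prior.

\begin{definition}
A \emph{scan of width $b$} is a finite sequence of pairs $(A_1,b_1),(A_2,b_2),\dots$ with $A_s\subseteq[N]$ and $b_s\le b$. Its answer is the first index $s$ with $w(A_s)\le b_s$, together with the values $\mu(i)$ for $i\in A_s$. We then say that the items of $A_s$ are \emph{returned}. If no index qualifies, the answer is ``none''.

A \emph{$(Q,b)$-decoder} sees $R$ and the message, and accesses $\mu$ only through at most $Q$ adaptive scans of width $b$. Its computation and the lengths of its scans are unrestricted.
\end{definition}

A scan is an entire exhaustive search, charged as one step. Here are some examples.
\begin{itemize}
\item Looking up a likely item with a given hash value is a scan over singletons. This is how the multi-level decoder of~\cite{AGHRW} uses the prior.
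\item Finding the item of cost at most $b$ that maximizes $\mathrm{score}(i)-w(i)$, to any fixed precision, is a scan over singletons. This is the basic step of a greedy pursuit algorithm.
\item Finding a set of cost at most $c\lg N$ that satisfies any given constraints is a scan of width $c\lg N$. This covers brute-force decoding of an inner block of a concatenated code.
\item Decoding a random linear code is one scan of width $m^*$.
\end{itemize}
By the last example, a lower bound must assume $b<m^*$. It must also assume $Q<N$, since $N$ scans of singletons read all the relevant values of $\mu$.

\subsection{Our Results}

As a warm-up, we determine the for-all ratio when the decoder is unrestricted.

\begin{theorem}[Information-theoretic; see Section~\ref{sec:basic}]\label{thm:two}
Fix $\gamma\in[0,1)$ and $\delta\in(0,1/2]$, and let $N,m^*\to\infty$ with $m^*=N^{\gamma+o(1)}$. The least message length of a for-all scheme with error $\delta$ is
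\[
\Big(2\cdot\frac{1-\gamma}{1+\gamma}+o(1)\Big)m^*.
\]
\end{theorem}

For $\gamma=0$, this shows that the factor 2 in~\cite[Corollary~2.2]{AGHRW} cannot be improved, even by a non-linear code. The ratio falls as $\gamma$ grows because the Huffman length also pays for the order of the items.

Our main result is stated in terms of the parameter
\begin{equation}\label{eq:Lambda}
\Lambda=\begin{cases}
\lg Q&\text{for for-all schemes,}\\
\max\{\lg Q,\ m^*/\lg(1/\delta)\}&\text{for for-each schemes,}
\end{cases}
\end{equation}
and the constant $c_\beta=\beta/\ln\frac1{1-\beta}$. The latter is positive and decreasing on $(0,1)$, and tends to 1 as $\beta\to0$.

\begin{theorem}[Main; see Section~\ref{sec:main}]\label{thm:main}
For all $\beta,\epsilon\in(0,1)$ there is a constant $C$ such that the following holds for $Q\ge m^*\ge\lg N$ and $0<\delta\le1/2$. Every for-all or for-each scheme with error $\delta$ and a $(Q,\beta m^*)$-decoder satisfies
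\[
\frac{m}{m^*}\ \ge\ (1-\epsilon)\,c_\beta\,\ln\frac{\lg N}{\Lambda}-C .
\]
\end{theorem}

If $Q\ge m^*\ge\lg N$ are polylogarithmic in $N$, the for-all ratio is thus $\Omega(\lg\lg N)$. This holds even for scans of width $0.99m^*$, although one scan of width $m^*$ achieves ratio $2+o(1)$. The for-each ratio is also $\Omega(\lg\lg N)$ when, for instance, $m^*=\lceil\lg^{3/2}N\rceil$, $\delta=1/N$ and $Q\le2^{\sqrt{\lg N}}$. In that example $\lg(1/\delta)=o(m^*)$, so these decoders cannot achieve the additive $O(\lg(1/\delta))$ overhead asked for in~\cite{AGHRW}.

The dependence on $N$, $Q$ and $\delta$ is correct, and so is the leading constant as $\beta\to0$.

\begin{theorem}[Tightness; see Section~\ref{sec:sharp}]\label{thm:sharp}
For all $\beta,\epsilon\in(0,1)$ there is a constant $C$ such that the following holds for $m^*\ge C\lg N$, $(m^*)^2\le Q\le N$ and $2^{-m^*/C}\le\delta\le1/2$. There are a for-all scheme and a for-each scheme, each with error $\delta$ and a $(Q,\beta m^*)$-decoder, that satisfy
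\[
\frac m{m^*}\ \le\ (1+\epsilon)\ln^+\frac{\lg N}{\Lambda}+C
\]
for their respective values of $\Lambda$.
\end{theorem}

In particular, at constant error the for-each ratio is $O(1)$ in this range, so the scanning model alone does not cause the loss. The schemes of Theorem~\ref{thm:sharp} are non-linear, and we make no claim about their running time. At the expense of a constant factor, a variant of the multi-level scheme is both linear and fast.

\begin{theorem}[Efficient for-all coding; see Section~\ref{sec:linear}]\label{thm:linear}
For $m^*\ge\lg N$ there is an $\F_2$-linear for-all scheme with error $2^{-m^*}$ and ratio $O(1+\ln^+(\lg N/\lg m^*))$. After preprocessing $\mu$ and $R$ in time $\poly(N,m^*)$, it decodes each message in time $\poly(m^*)$. Its decoder can also be run as an $(8m^*,2\lg N)$-decoder.
\end{theorem}

This answers the question of~\cite{AGHRW} on efficient for-all coding. It also answers their question on sublinear decoding time, provided the preprocessing may see the shared randomness.

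\subsection{Technical Overview of Theorem~\ref{thm:main}}

The input consists of $k$ random items $x_1,\dots,x_k$, one from each of $k$ blocks of the universe. The prior hides each item in a random list. Most of these lists are short. At a set $J$ of $j$ positions, however, they have length about $2^{m^*/j}$, so that these $j$ \emph{expensive} items use up the budget. The encoder sees the same input distribution for every $J$.

Let $g_x(J)$ be the number of bits of the message that remain unpredictable when the items outside $J$ are known. Let $\rho_x(j)$ be its minimum over sets $J$ of size $j$. A decoder with narrow scans passes through a moment at which it has found a constant fraction $I$ of the expensive items, and has not touched another constant fraction. Finding the items of $I$ in their lists takes $\Omega(m^*)$ bits of information. These bits must be available while the items of $J\setminus I$ still act as noise, which forces $g_x(J)-g_x(J\setminus I)=\Omega(m^*)$.

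Now suppose that $J$ is the \emph{minimizer} defining $\rho_x(j)$. Then $\rho_x(j)-\rho_x(j-|I|)=\Omega(m^*)$. So $\rho_x$ gains $\Omega(m^*)$ each time $j$ grows by a constant factor, from about $m^*/\lg N$ to $k\approx m^*/\Lambda$. Since $\rho_x(k)$ is typically at most about $m$, the theorem follows.

The difficulty is that the minimizer depends on the code and on the input, whereas the prior must be fixed before the code is drawn. Here we use reliability. A for-each scheme with $\delta\ll2^{-k}$ survives a union bound over all $J$. For a for-all scheme, we use one prior containing lists of all the relevant lengths. A second moment calculation shows that planting $x$ according to its own minimizer barely changes the distribution of this prior.

When the message is a linear function of the bits of $x_1,\dots,x_k$, the quantity $\rho_x(j)$ is the least rank of $j$ blocks of columns. It is thus a non-linear relative of Wei's generalized Hamming weights~\cite{Wei91}. Comparing a planted and an unplanted model by a second moment is a standard device; see, e.g.,~\cite{MNSZ22}.

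\subsection{Discussion and Open Problems}

Theorem~\ref{thm:main} says nothing about a polynomial-time decoder that reads all of $\mu$ and processes it globally. It shows that an improved reliable scheme would need a decoder that cannot be simulated by few narrow scans.

\paragraph{Open questions.}
\begin{itemize}
\item Is there an $O(1)$-competitive for-all scheme with $\poly(N)$ decoding time, or can one be excluded under a standard hardness assumption?
\item For fixed $\beta$, the leading constant lies between $c_\beta$ and 1. What is its value?
\item The scheme attaining Theorem~\ref{thm:two} for $\gamma>0$ is non-linear. Can a linear scheme match it?
\end{itemize}

\section{A Basic Bound: Random Codes Are Optimal}\label{sec:basic}

We prove Theorem~\ref{thm:two} by extending the birthday bound from items to $k$-subsets. The subsets of a random set are far from independent, and we handle this with the spread lemma.

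\begin{theorem}[Spread lemma~\cite{ALWZ21,FKNP21}; see \cite{MNSZ22} for this form]\label{thm:spread}
There is an absolute constant $c'\ge1$ with the following property. Let $A$ be a random subset of $[N]$ of size at most $\ell$, where $\ell\ge2$, such that $\Pr[T\subseteq A]\le\kappa^{|T|}$ for every $T$. Let $M$ contain each item independently with probability $p\ge c'\kappa\lg\ell$. Then with probability at least $0.9$, $M$ contains a set in the support of $A$.
\end{theorem}

\begin{lemma}\label{lem:birthday}
Let $c=160c'$. Let $k\in[N]$, and let $n\ge1$ be a real number with $n\le\sqrt{kN}$ and $k\lg n\le m^*$. Every for-all scheme with error at most $1/2$ has
\[
m\ \ge\ 2k\lg\frac{n}{ck\lg(2k)}-1 .
\]
\end{lemma}

\begin{proof}
Put $r=(c\lg(2k))^2kN/n^2>1$. The asserted bound equals $k\lg\frac N{kr}-1$. Suppose it fails. Then $r<N/k$ and $2^mr^k\le\frac12\binom Nk$. Fix $R$, and color each $k$-set by its message.

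We split each color class by the greedy procedure of Kupavskii and Zakharov~\cite{KZ24}. Let $\cF$ be what remains of the class, and let $\cF_I$ denote its members containing $I$. While $|\cF|>r^k$, take an inclusion-maximal $I$ with $|\cF_I|\ge r^{-|I|}|\cF|$, and remove $\cF_I$ as a \emph{piece} with \emph{core} $I$. Every piece has at least two members. By maximality, a set $T$ disjoint from the core lies in at most an $r^{-|T|}$ fraction of them. At most $2^mr^k$ sets are left over, so the pieces cover at least half of all $k$-sets.

Draw $S$ uniformly from the union of the pieces, and $S'$ uniformly from the piece of $S$. The pair is exchangeable, and $\Pr[S\ne S']\ge1/2$. Let $|T|=t\ge1$. If $T\subseteq S\cup S'$, then one of the two sets contains at least half of $T$. Since $T\setminus S$ avoids the core and $kr<N$,
\[
\Pr[T\subseteq S\cup S']\le2\sum_{\substack{T_1\subseteq T\\|T_1|\ge t/2}}2\Big(\frac kN\Big)^{|T_1|}r^{-(t-|T_1|)}\le4\cdot2^t\Big(\frac k{Nr}\Big)^{t/2}.
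\]
Conditioned on $S\ne S'$, the set $S\cup S'$ therefore satisfies the hypothesis of Theorem~\ref{thm:spread} with $\ell=2k$ and $\kappa=16\sqrt{k/(Nr)}$. We may take $p=c'\kappa\lg(2k)=n/(10N)$.

By Markov's inequality, $|M|\le n$ with probability at least $0.9$. So with probability at least $0.8$, $M$ has at most $n$ items and contains two distinct $k$-sets with the same message. Both are admissible for the uniform prior on $M$. As this holds for every $R$, some fixed $M$ makes the scheme fail with probability at least $0.8$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $k$ be the least positive integer with $k\lg(kN)\ge2m^*$. Then $\lg k=(\gamma+o(1))\lg N$. Lemma~\ref{lem:birthday} with $n=2^{m^*/k}$ gives
\[
m\ge2m^*-2k\lg(ck\lg(2k))-1 .
\]
Suppose $\gamma=0$. Either $k=1$ or $k\le4m^*/\lg N$, so the right side is $(2-o(1))m^*$. There are at most $e2^{m^*}$ admissible sets (Claim~\ref{clm:count}), so a random linear code matches this, as in~\cite{AGHRW}.

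Suppose $\gamma>0$. Then $k\lg N=(\frac2{1+\gamma}+o(1))m^*$, which gives the stated lower bound. For the upper bound, the encoder sends one bit saying whether $|S|\le k$. If so, it describes $S$ explicitly in $\lceil k\lg(eN/k)\rceil$ bits. Otherwise it sends a random hash of $S$ with $\lceil2(m^*-\lg k!)+\lg(1/\delta)\rceil$ bits. By Claim~\ref{clm:count}, this hash is injective on the admissible sets of size above $k$ with probability at least $1-\delta$. Both lengths are $(2\frac{1-\gamma}{1+\gamma}+o(1))m^*$.
\end{proof}

\section{Main Result: The Lower Bound for Scanning Decoders}\label{sec:main}

This section proves Theorem~\ref{thm:main}. Choose $\theta\in(0,1/6]$ so small that
\[
\beta':=2\theta+\frac{\beta}{1-2\theta}<1\qquad\text{and}\qquad(1-4\theta)c_{\beta'}\ge(1-\epsilon)c_\beta .
\]
Write $K=\lg N/\Lambda$. We may assume that $K$ exceeds any given constant depending on $\theta$, because otherwise the theorem holds by the choice of $C$. Set
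\[
k=\Big\lfloor\frac{\theta^2m^*}{\Lambda}\Big\rfloor,\qquad
j_0=\Big\lceil\frac{m^*}{\theta\lg N}\Big\rceil,\qquad
L_j=\Big\lfloor\frac{(1-\theta)m^*}{j}\Big\rfloor\quad(j_0\le j\le k).
\]
From $2^\Lambda\ge Q\ge m^*\ge\lg N$ we get $\Lambda\ge\lg K$ and $\theta^2K/2\le k\le2^\Lambda=N^{1/K}$. Thus $\Lambda$, $k$ and $N$ are large, and $k^4\le N^\theta$. Moreover, for $j_0\le j\le k$,
\begin{equation}\label{eq:params}
\frac k{j_0}\ge\frac{\theta^3K}4,\qquad\theta j\ge1,\qquad\Lambda\le\frac{\theta^2m^*}j,\qquad
4\Lambda\le\frac{(1-2\theta)m^*}j\le L_j\le\theta\lg N .
\end{equation}

\subsection{The hard prior}

Fix disjoint blocks $U_1,\dots,U_k\subseteq[N]$ of size $\lfloor N/k\rfloor$, and let $U=U_1\times\dots\times U_k$. Each position $p\in[k]$ has a \emph{short list} $B_{p,0}$ of $k^4$ entries and, for every $j_0\le j\le k$, a list $B_{p,j}$ of $2^{L_j}$ entries. All entries are independent, and those of position $p$ are uniform in $U_p$. Each position has at most $k$ lists, and every list has between $k^4$ and $N^\theta$ entries. Write $\bB$ for the whole collection.

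The prior $\mu$ determined by $\bB$ picks a uniformly random list and then a uniformly random entry of it. Each block has mass $1/k$, so every item costs at least 1. An item appearing in a list of length $n$ costs at most $\lg n+2\lg k$. If this is its only appearance in $\bB$, it costs at least $\lg n$.

For $J\subseteq[k]$ of size $j\in[j_0,k]$, \emph{experiment $J$} draws $\bB$ and then selects one entry $x_p$ for each position, using independent uniform indices. The entry comes from $B_{p,j}$ if $p\in J$, and from $B_{p,0}$ otherwise. The encoder receives $S_x=\{x_1,\dots,x_k\}$. We write $\Pr_J$ for probability in this experiment. The set $S_x$ is always admissible, since
\[
w(S_x)\le jL_j+6k\lg k\le(1-\theta+6\theta^2)m^*\le m^*.
\]
Let $\omega$ consist of the selected indices and all the unselected entries. In every experiment, $x$ is uniform on $U$ and independent of $\omega$.

\subsection{One scale: flat inputs are not decoded}

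Fix $R$ and put $f(x)=\Enc_R(S_x)$. For $J\subseteq[k]$, let $\bar J=[k]\setminus J$. Let $P(y\mid x_{\bar J})$ be the probability that $f(z)=y$ for a uniform $z\in U$ conditioned on $z_{\bar J}=x_{\bar J}$. Define
\[
g_x(J)=-\lg P(f(x)\mid x_{\bar J})\ge0,\qquad\rho_x(j)=\min_{|J|=j}g_x(J).
\]
For $j_0\le j\le k$, call $x$ \emph{$j$-flat} if
\begin{equation}\label{eq:flat}
\rho_x(j)-\rho_x(j-i)<(1-4\theta)\frac{i\,m^*}{j}\qquad\text{for all integers }i\in[\theta j,\beta'j].
\end{equation}
For $|J|=j$, let $X_J$ be the set of $j$-flat inputs $x$ for which $J$ is the lexicographically first minimizer defining $\rho_x(j)$. The sets $X_J$ with $|J|=j$ partition the $j$-flat inputs.

\begin{lemma}\label{lem:scale}
For every $R$ and every $j_0\le j\le k$,
\[
\sum_{|J|=j}\Pr\nolimits_J\big[x\in X_J\text{ and }S_x\text{ is decoded correctly}\big]\le\frac1{100k}.
\]
\end{lemma}

\begin{proof}
We make two harmless changes to the decoder. First, it halts if its answers are inconsistent with every prior. It can then be run on any nonnegative weight function in place of $\mu$. Second, if it outputs a set of size $k$, it makes one further scan $(\{u\},m^*)$ for each output item $u$. Thus a correct run returns every $x_p$. If all items cost at least 1, a run returns at most $Qm^*+k\le2^{3\Lambda}$ items in total.

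\emph{Repeated entries.} Call an outcome \emph{clean} if every $x_p$ appears only once in $\bB$. For any $J$, conditioned on any $x$, the outcome is unclean with probability at most $k\cdot kN^\theta/\lfloor N/k\rfloor\le1/(200k)$. The sets $X_J$ are disjoint, so unclean outcomes contribute at most $1/(200k)$ to the sum.

\emph{Stopping the decoder.} Fix $J$. For $I\subseteq J$, obtain $\mu^I$ from $\mu$ by removing the mass contributed by the selected entries at the positions in $J\setminus I$, without renormalizing. For a message $y$, let $E(y,I)$ be the following event: for every $p\in I$, the item $x_p$ appears only once in $B_{p,j}$ and is returned when the decoder is run on $y$ with weights $\mu^I$.

We claim that in a clean outcome with correct decoding, $E(f(x),I)$ holds for some $I\subseteq J$ with $\theta j\le|I|\le\beta'j$. Stop the actual run at the first scan after which at least $\theta j$ of the items $x_p$, $p\in J$, have been returned. Let $I$ be the positions of those returned so far. Each such item costs at least $L_j$, so one scan returns at most $\max\{1,\beta m^*/L_j\}$ of them. By~\eqref{eq:params}, $|I|\le\beta'j$.

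Since the outcome is clean, passing from $\mu$ to $\mu^I$ gives infinite cost to the items $x_p$ with $p\in J\setminus I$, and changes nothing else. None of these items was returned up to the stopping time. Hence each scan up to that time has the same first qualifying pair under $\mu^I$ as under $\mu$, or has none under both. The two runs agree up to the stopping time, and the claim follows.

\emph{A fixed message.} Fix $y$ and $I$, and let $i=|I|\in[\theta j,\beta'j]$. Condition on $\bB$ and on the selected indices outside $I$. This determines $x_{\bar J}$, the weights $\mu^I$, and hence the items returned in the run on $y$. The indices at the positions in $I$ remain independent and uniform. For each of them, at most $2^{3\Lambda}$ of the $2^{L_j}$ choices are compatible with $E(y,I)$. By~\eqref{eq:params},
\begin{equation}\label{eq:fixed}
\Pr\nolimits_J[E(y,I)\mid x_{\bar J}]\le2^{i(3\Lambda-L_j)}\le2^{-(1-3\theta)im^*/j}.
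\end{equation}

\emph{The actual message.} Put $\Gamma=(1-4\theta)im^*/j$. If $x\in X_J$, then
\[
g_x(J)-g_x(J\setminus I)\le\rho_x(j)-\rho_x(j-i)<\Gamma,
\]
so $P(f(x)\mid x_{\bar J\cup I})\le2^\Gamma P(f(x)\mid x_{\bar J})$. Given $\omega$ and $x_{\bar J\cup I}$, the remaining coordinates of $x$ are uniform. Consequently, for every $y$,
\[
\Pr\nolimits_J[x\in X_J,\ f(x)=y\mid\omega,x_{\bar J\cup I}]\le2^\Gamma P(y\mid x_{\bar J}).
\]
Indeed, the left side is at most $P(y\mid x_{\bar J\cup I})$, and if it is nonzero the preceding inequality applies to $y$. The event $E(y,I)$ is determined by $\omega$ and $x_{\bar J\cup I}$. Therefore, by~\eqref{eq:fixed},
\begin{align*}
\Pr\nolimits_J[x\in X_J,\ E(f(x),I)]
&\le2^\Gamma\,\E_{x_{\bar J}}\sum_yP(y\mid x_{\bar J})\Pr\nolimits_J[E(y,I)\mid x_{\bar J}]\\
&\le2^{-\theta im^*/j}\le2^{-\theta^2m^*}\le2^{-k\Lambda}.
\end{align*}
There are at most $3^k$ pairs $I\subseteq J$. So clean outcomes contribute at most $3^k2^{-k\Lambda}\le1/(200k)$.
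\end{proof}

\subsection{Reliability makes flat inputs rare}

\begin{lemma}\label{lem:rare}
There is a value of $R$ for which, with probability at least $1/2$, a uniform $x\in U$ is not $j$-flat for any $j\in[j_0,k]$.
\end{lemma}

\begin{proof}
\emph{For-each schemes.} By~\eqref{eq:Lambda} we have $k\le\theta^2\lg(1/\delta)$, so $2^k\delta\le1/4$. In each experiment, the prior and the admissible input are independent of $R$. Hence some $R$ satisfies $\sum_J\Pr_J[\text{decoding error}]\le1/4$, where the sum is over all $J$ with $|J|\ge j_0$. For this $R$, Lemma~\ref{lem:scale} gives
\[
\sum_j\Pr[x\text{ is $j$-flat}]=\sum_J\Pr\nolimits_J[x\in X_J]\le\frac14+\frac1{100}.
\]

\emph{For-all schemes.} Let $\cG$ be the event that all admissible sets are decoded correctly. By averaging, fix $R$ with $\Pr_{\bB}[\cG]\ge1/2$. Fix $j$, let $X$ be the set of $j$-flat inputs, and let $\eta=|X|/|U|$. It suffices to show that $\eta\le1/(2k)$. Define
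\[
W(\bB)=\sum_{|J|=j}\Pr\nolimits_J[x\in X_J\mid\bB].
\]
Then $\E W=\eta$, and Lemma~\ref{lem:scale} gives $\E[W\one_{\cG}]\le1/(100k)$.

To bound $\E W^2$, run experiments $J$ and $J'$ on the same $\bB$ with independent indices, obtaining $x$ and $x'$. Consider the set of positions at which they select the same index of the same list. It equals a given set $O$ with probability at most $k^{-4|O|}$. Conditioned on this, $x$ is uniform, and $x'$ agrees with $x$ on $O$ and is independent and uniform elsewhere. Call this joint law $\nu_O$. It does not depend on $J$ or $J'$. Since the sets $X_J$ partition $X$,
\begin{align*}
\E W^2&\le\sum_{O\subseteq[k]}k^{-4|O|}\sum_{|J|=|J'|=j}\nu_O(X_J\times X_{J'})
=\sum_{O\subseteq[k]}k^{-4|O|}\nu_O(X\times X)\\
&\le\eta^2+\eta\big((1+k^{-4})^k-1\big)\le\eta^2+2\eta/k^3 .
\end{align*}
It follows that $\E[W\one_\cG]\ge\eta\Pr[\cG]-\E|W-\eta|\ge\eta/2-\sqrt{2\eta/k^3}$. If $\eta>1/(2k)$, the last expression is at least $\eta(1/2-2/k)>1/(8k)$, a contradiction.
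\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $R$ from Lemma~\ref{lem:rare}. The messages of probability less than $2^{-m-2}$ have total probability at most $1/4$. So some $x$ has $\rho_x(k)=g_x([k])\le m+2$ and is not $j$-flat for any $j$.

Start at $j=k$. While $j\ge j_0$, choose an $i$ violating~\eqref{eq:flat} and replace $j$ by $j-i>0$. Since $i/j\le\beta'$, each step satisfies
\[
\rho_x(j)-\rho_x(j-i)\ge(1-4\theta)m^*\frac ij\ge(1-4\theta)c_{\beta'}m^*\ln\frac j{j-i}.
\]
Summing over the steps, and using $\rho_x\ge0$ and~\eqref{eq:params}, we obtain
\[
m+2\ge(1-4\theta)c_{\beta'}m^*\ln\frac k{j_0}\ge(1-\epsilon)c_\beta\,m^*\ln\frac{\theta^3K}4 .\qedhere
\]
\end{proof}

\section{Matching Coding Schemes}

\subsection{A linear scheme with fast decoding}\label{sec:linear}

We prove Theorem~\ref{thm:linear}. The construction follows the multi-level scheme of~\cite{AGHRW}. In the for-all setting, an unlikely item of $S$ may share its hash value with a likely item, which misleads their decoder. We allow such mistakes and let the next level repair them. The building block is the syndrome of a BCH code.

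\begin{theorem}[{\cite[Section 6.3]{DORS08}}]\label{thm:bch}
For all $n,d$ there is an $\F_2$-linear map $\mathsf{Syn}_{n,d}$ from $\F_2^n$ to at most $d\lceil\lg(n+1)\rceil$ bits, such that the support of any vector of weight at most $d$ can be recovered from its image in time $\poly(d,\lg n)$.
\end{theorem}

\paragraph{Encoding.} Let $b_t=2^t\lceil\lg m^*\rceil$ and $d_t=\lfloor6m^*/b_t\rfloor$. Let $T\ge0$ be least with $b_T\ge\lg N$. For $1\le t\le T$, draw a uniformly random function $h_t:[N]\to[2^{3b_t}]$, and put $z_t(A)=\sum_{i\in A}e_{h_t(i)}$ over $\F_2$. The message consists of
\[
\mathsf{Syn}_{2^{3b_t},\,d_{t-1}}(z_t(S))\quad(1\le t\le T)\qquad\text{and}\qquad\mathsf{Syn}_{N,\,d_T}(\one_S).
\]
It is linear in $\one_S$ and has at most $(42T+12)m^*$ bits, as required.

\paragraph{Decoding.} Let $H_t=\{i:w(i)\le b_t\}$, so that $|H_t|\le2^{b_t}$. Let $H_t'$ consist of the items of $H_t$ that collide under $h_t$ with no other item of $H_t$. Start with $S_0=\emptyset$, and for $t=1,\dots,T$ do the following.
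\begin{enumerate}
\item Subtract the syndrome of $z_t(S_{t-1})$ from the $t$-th part of the message. Decode the difference to obtain $z_t(S)$.
\item Let $S_t$ be the set of $i\in H_t'$ such that coordinate $h_t(i)$ of $z_t(S)$ equals 1.
\end{enumerate}
Finally, recover $S\triangle S_T$ from the last syndrome. The decoder aborts if a syndrome cannot be decoded, or if Step~1 yields a vector of weight above $2m^*/\lg m^*$.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Expose $h_t$ on $H_t$ one item at a time. Each item repeats an earlier value with conditional probability at most $2^{-2b_t}$. So $u$ or more repeats occur with probability at most $\binom{|H_t|}u2^{-2b_tu}\le2^{-b_tu}$. Take $u=\lceil2m^*/b_t\rceil$, and note that $T\le2\lg m^*$. With probability at least $1-T2^{-2m^*}\ge1-2^{-m^*}$, we have $|H_t\setminus H_t'|\le4m^*/b_t$ for all $t$. Assume this event, which does not involve $S$.

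Let $S$ be admissible. We show by induction that $|S\triangle S_t|\le d_t$. The case $t=0$ follows from Claim~\ref{clm:count}. Given the bound for $t-1$, Step~1 finds $z_t(S)$, whose weight is at most $|S|\le2m^*/\lg m^*$. An item of $S\triangle S_t$ then lies in $S\setminus H_t$, or lies in $H_t\setminus H_t'$, or is an item of $H_t'$ that collides with an item of $S\setminus H_t$. As $h_t$ is injective on $H_t'$,
\[
|S\triangle S_t|\le2|S\setminus H_t|+|H_t\setminus H_t'|\le6m^*/b_t .
\]
The bound for $t=T$ shows that the final step recovers $S$.

Preprocessing sorts each $H_t'$ by hash value. Step~2 then takes one look-up per nonzero coordinate, so decoding takes time $\poly(m^*,\lg N)=\poly(m^*)$. Alternatively, each look-up can be replaced by two scans of width $b_t\le2\lg N$. This takes at most $4Tm^*/\lg m^*\le8m^*$ scans.
\end{proof}

\subsection{A scheme with the optimal leading constant}\label{sec:sharp}

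We now prove Theorem~\ref{thm:sharp}. The decoder learns longer and longer prefixes of the hashed items, and uses the prior to predict how each prefix continues. Prediction from prefixes also underlies the sketch of~\cite{LXYZ26}. To avoid paying twice for wrong predictions, we keep a short list of candidates.

Let $\theta\le1/2$ be a small constant depending on $\epsilon$. Taking $C$ large makes $m^*$ and $m^*/\lg N$ as large as we need in terms of $\theta$ and $\beta$. Replacing $\Lambda$ by $\min\{\Lambda,\lg N\}$, we may assume $\lg m^*\le\Lambda\le\lg N$. There are two cases.
\begin{itemize}
\item[(A)] $\Lambda=\lg Q$. We build a for-all scheme, which is in particular a for-each scheme.
\item[(B)] $\lg Q<\Lambda\le m^*/\lg(1/\delta)$. We build a for-each scheme.
\end{itemize}
All hash functions below are uniformly random and independent.

Let $\ell_1=\lceil\Lambda\rceil$ and $\ell_{t+1}=\lceil(1+\theta)\ell_t\rceil$, stopping at the first index $T$ with $\ell_T\ge\lg N$. Then
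\begin{equation}\label{eq:T}
T\le2+\frac{\ln(\lg N/\Lambda)}{\ln(1+\theta)}.
\end{equation}
Draw $h:[N]\to\{0,1\}^{\ell_T}$, and let $h_t(i)$ be the first $\ell_t$ bits of $h(i)$. Let $h_{T+1}(i)$ be $h(i)$ followed by the binary name of $i$, so its length is $\ell_{T+1}=\ell_T+\lceil\lg N\rceil$. For an admissible set $S=\{x_1<\dots<x_k\}$, write $v^{(t)}=(h_t(x_1),\dots,h_t(x_k))$.

\paragraph{The first level.} Say that a set $A$ \emph{generates} a tuple if the tuple arises by listing $h_1(i)$ for $i\in A$ in increasing order of $i$, and inserting at most $2m^*/\Lambda$ arbitrary $\ell_1$-bit strings. Let $\cV$ be the family of tuples generated by admissible sets. By Claim~\ref{clm:count}, they have length at most $4m^*/\lg m^*\le m^*$. Counting the set, the pattern of insertions and the inserted strings gives
\[
|\cV|\le e2^{m^*}\cdot2^{m^*+1}\cdot2^{3m^*}\le2^{6m^*}.
\]
A hash $F_0$ with $13m^*$ output bits is thus injective on $\cV$, except with probability $2^{-m^*}$.

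In case (A), the encoder sends $F_0(v^{(1)})$. The decoder reads all items of cost at most $\Lambda/2$, using at most $\sqrt Q+1$ scans. The items of $S$ among them generate $v^{(1)}$, so it finds $v^{(1)}$ by trying their admissible subsets.

In case (B), the shared randomness assigns each position independently and uniformly to one of $G$ groups. Here $G$ is a constant with $e/(\beta\sqrt G)\le4^{-1/\beta}$. For each group, the encoder sends $F_0$ of the corresponding subtuple of $v^{(1)}$. The items of cost at most $\Lambda$ in a group generate its subtuple. By a Chernoff bound, and since $\beta m^*/\Lambda\ge2$, their total cost exceeds $\beta m^*$ in some group with probability at most
\[
G\Big(\frac e{\beta G}\Big)^{\beta m^*/\Lambda}\le4^{-m^*/\Lambda}\le\delta/2 .
\]
For each group, the decoder makes one scan, with threshold $\beta m^*$, over all sets that generate a tuple with the received hash. Outside the events above, the scan returns a set, and by injectivity the associated tuple is correct. So the decoder again learns $v^{(1)}$.

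\paragraph{Predicting the next level.} For $t\le T$, let $H_t=\{i:w(i)\le(1-\theta)\ell_t\}$, and let $r=\lceil2/\theta\rceil$. An item of $H_t$ is \emph{crowded} if more than $r$ members of $H_t$ have its $h_t$-value. Otherwise it is \emph{$t$-regular}. If exactly $u\ge1$ items are crowded, they occupy at most $u/r$ values. Since $|H_t|\le2^{(1-\theta)\ell_t}$, this has probability at most
\[
\binom{|H_t|}u2^{\ell_tu/r}\Big(\frac u{r2^{\ell_t}}\Big)^u\le2^{-\theta\ell_tu/2}.
\]
Except with probability $2T\cdot2^{-\theta^2m^*/2}$, each level therefore has at most $\theta m^*/\ell_t$ crowded items. In that event, every admissible set has at most $(1+3\theta)m^*/\ell_t$ items that are not $t$-regular.

Each tuple in $\cV$ is the root, at level 1, of the following tree. A child of a level-$t$ tuple extends each coordinate to $\ell_{t+1}$ bits. We require that all but at most $(1+3\theta)m^*/\ell_t$ of its coordinates have the form $h_{t+1}(i)$ for a $t$-regular item $i$. Then $v^{(1)},\dots,v^{(T+1)}$ is a path in the tree of $v^{(1)}$.

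The children of a node can be listed using $r+1$ scans per coordinate, of width at most $\ell_T\le\beta m^*$. For large $m^*$ we have $(r+1)^{4m^*/\lg m^*}\le2^{\theta^2m^*}$. So a level-$t$ node has at most $2^{a_t}$ children, where
\[
a_t=\theta^2m^*+(1+3\theta)m^*\,\frac{\ell_{t+1}-\ell_t}{\ell_t}.
\]
Here $a_t\le(\theta+O(\theta^2))m^*$ for $t<T$, and $a_T=O(m^*)$.

For $1\le t\le T$, the encoder sends a hash $F_t(v^{(t+1)})$ of $\lceil a_t+\theta^2m^*\rceil$ bits. Let $M$ be the total length of these hashes. A non-root node \emph{survives} if it and all its non-root ancestors match the received hashes.

\begin{claim}\label{clm:survive}
Let $s=\lceil2(M+7m^*)/(\theta^2m^*)\rceil$. Except with probability $2^{-m^*}$, fewer than $s$ nodes survive, for every root in $\cV$ and every received message.
\end{claim}

\begin{proof}
Condition on $h$, which fixes all the trees. If $s$ nodes survive, then so do all non-root nodes of some rooted subtree with exactly $s$ such nodes. There are at most $2^{6m^*+M}$ choices of root and hash values, and at most $s^s$ shapes for the subtree. A node whose parent is at level $t$ can be chosen in at most $2^{a_t}$ ways, and it matches with probability at most $2^{-a_t-\theta^2m^*}$. Distinct nodes are distinct tuples, so these matches are independent. By~\eqref{eq:T}, $s=O_\theta(\lg m^*)\le2^{\theta^2m^*/2}$. The total probability is therefore at most $2^{6m^*+M}(s2^{-\theta^2m^*})^s\le2^{-m^*}$.
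\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The decoder explores the surviving nodes below $v^{(1)}$, aborting if it finds $s$ of them. The survivors at level $T+1$ name fewer than $s$ sets, one of which is $S$. With one scan per item, the decoder discards every such set $A$ with $\sum_{i\in A}\min\{w(i),\lg N\}>m^*$. By Claim~\ref{clm:count}, applied to the weights $\max\{\mu(i),1/N\}$, at most $e^22^{m^*}$ subsets of $[N]$ pass this test. The encoder appends a $4m^*$-bit hash of $S$. It is injective on these subsets except with probability $2^{-m^*}$, and so it identifies $S$.

The number of scans is at most $\sqrt Q+O_{\theta,\beta}(m^*\lg m^*)\le Q$. Apart from the group overflow in case (B), no failure event involves $S$. These other events have total probability at most $3\cdot2^{-m^*}+2T\cdot2^{-\theta^2m^*/2}\le\delta/2$. Finally, by~\eqref{eq:T},
\[
m\le(T-1)(\theta+O(\theta^2))m^*+O_\beta(m^*)\le(1+O(\theta))\,m^*\ln\frac{\lg N}\Lambda+O_\beta(m^*).
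\]
Taking $\theta$ small enough completes the proof.
\end{proof}

\appendix

\section{Counting Admissible Sets}

The following estimates are minor refinements of ones in~\cite{AGHRW}.

\begin{claim}\label{clm:count}
Every admissible set has at most $2m^*/\lg m^*$ items. If $\nu:[N]\to[0,\infty)$ has total weight at most $z$, then at most $e^z2^{m^*}$ sets $S$ satisfy $\prod_{i\in S}\nu(i)\ge2^{-m^*}$. For $k\ge1$, at most $2^{m^*}/k!$ admissible sets have more than $k$ items.
\end{claim}

\begin{proof}
By the inequality of arithmetic and geometric means, a set of size $s$ costs at least $s\lg s$. If $s>2m^*/\lg m^*$, then $s\ge\sqrt{m^*}$, and hence $s\lg s>m^*$.

Next, $\sum_{|S|=s}\prod_{i\in S}\nu(i)\le z^s/s!$. So at most $2^{m^*}z^s/s!$ sets of size $s$ have product at least $2^{-m^*}$. Summing over all $s$ gives the second assertion. Taking $\nu=\mu$ and summing over $s>k$ gives the third.
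\end{proof}

\end{document}
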